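# Ascent–Ascent Methods and the Cost of Descent for Nonsmooth Minimax Problems on Compact Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Li introduced game stationarity and optimization stationarity for nonsmooth nonconvex-concave minimax problems on compact manifolds, and reached both in $\mathcal O(\varepsilon^{-3})$ outer iterations. We ask how much of this cost is due to stationarity, and how much to minimizing the manifold variable. We show that *maximizing* in both variables finds an $\varepsilon$-game-stationary point with $\mathcal O(\varepsilon^{-2})$ first-order calls, even without concavity. This is optimal, and it is below the optimal Euclidean rate $\varepsilon^{-5/2}$. If the output must also stay a fixed fraction of the way below the maximum of the value function, the optimal exponent on the unit sphere rises to $5/2$. We also determine the optimal exponents for two notions of stationarity of the value function. For these notions, problems that are linear in the dual variable are strictly easier than concave ones, but only if ascent is allowed.

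## 1 Introduction

We study the problem
$$\min_{x\in\mathcal M}\max_{y\in S}\;F(x,y):=f(x,y)+h(x)-g(y).\tag{1}$$
Here $\mathcal M$ is a smooth submanifold, without boundary, of a Euclidean space $\mathbb E_1$, and $S$ is a convex subset of a Euclidean space $\mathbb E_2$. The function $f$ is continuously differentiable, and $h,g$ are real-valued and convex. Put
$$\Phi(x):=\max_{y\in S}\{f(x,y)-g(y)\},\qquad P:=\Phi+h,$$
and let $\mathcal B$ be the set of points within distance $1$ of $\operatorname{conv}\mathcal M$.

**Assumption 1.**

(i) $\mathcal M$ and $S$ are compact. We write $\sigma_y:=\max_{y\in S}\|y\|$.

(ii) $\nabla f$ is $L$-Lipschitz on $\mathcal B\times S$, and $\nabla_xf(\cdot,y)$ is $L$-Lipschitz on $\mathbb E_1$ for each $y\in S$.

(iii) $f(x,\cdot)$ is concave on $S$ for each $x$.

(iv) We can evaluate $F$, $\nabla f$, a subgradient of $h$, and the proximal mappings of $g$ over $S$.

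We call (1) *linear* if $f(x,\cdot)$ is affine.

**Example 1.** Fair sparse PCA minimizes
$$\max_{y}\Big\{-\sum_iy_i\operatorname{Tr}(X^\top A_i^\top A_iX)\Big\}+\mu\|X\|_1$$
over a Stiefel manifold, with $y$ in the simplex. Sparse spectral clustering minimizes $\max_{\|Y\|_\infty\le\mu}\langle \mathcal L+Y,XX^\top\rangle$ over a Stiefel manifold, where $\mathcal L$ is a graph Laplacian. These two applications from [1] are linear instances of (1).

Xie and Li [1] proposed two descent ascent methods for (1). They need $\mathcal O(\varepsilon^{-3})$ and $\mathcal O(\varepsilon^{-4})$ outer iterations, with constants that involve the whole range of $F$ on $\mathcal M\times S$. For smooth $h$, the rate $\mathcal O(\varepsilon^{-3})$ was obtained for linear problems in [2, 3] and for concave problems in [4, 5]. We know of no better rate in the literature on manifolds.

When $x$ ranges over a convex set, game stationarity can be reached with $\widetilde{\mathcal O}(\varepsilon^{-5/2})$ calls [6]. Pan, Zheng and Li [7] proved that the optimal rates there are $\varepsilon^{-5/2}$ for game stationarity and $\varepsilon^{-3}$ for the Moreau envelope criterion; see also [8, 9]. Their function class bounds $P(x_0)-\inf P$ and leaves $\sup P$ unrestricted.

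All of these methods move $x$ downhill. However, the normal cone of a manifold is a linear space, so the first-order condition in $x$ does not say which way $x$ is being optimized. Compactness also bounds $F$ from above. For a smooth objective this symmetry is harmless, since maximizing is as hard as minimizing. In (1), reversing the direction of $x$ turns a game into a joint maximization. This raises the following question.

> *What does stationarity cost on a compact manifold if one may go uphill, and how much more does it cost if one may not?*

To make the second half precise, fix $\theta\in[0,1)$. We say that $x$ satisfies the *level condition* with tolerance $t$ if
$$P(x)\le(1-\theta)P(x_0)+\theta\max_{\mathcal M}P+t.\tag{2}$$
For $\theta=0$ this asks that $x$ be essentially no worse than the starting point. For $\theta$ near $1$ it excludes only points that are nearly worst possible.

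Our contributions are as follows. First, we give ascent–ascent algorithms for the general problem (1). They reach game stationarity, optimization stationarity, and near stationarity (the Moreau-type notion) at the rates in the first two columns of Table 1. Second, we give an algorithm that satisfies (2) and attains the last column up to one logarithm. Third, we prove that every entry is optimal among deterministic algorithms, already on the unit sphere.

| Criterion | Linear | Concave | Linear or concave, under (2) |
|---|---|---|---|
| $\varepsilon$-game stationarity | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ | $\widetilde\Theta(\varepsilon^{-5/2})$ |
| $\varepsilon$-optimization stationarity, $L_x=2L$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-3/2})$ | $\widetilde\Theta(\varepsilon^{-3/2})$ |
| $\varepsilon$-near stationarity | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-3})$ | $\widetilde\Theta(\varepsilon^{-3})$ |

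*Table 1. Optimal numbers of first-order calls. The criteria are defined in Section 3.*

We do not propose ascent as a way to minimize $P$. The results show that a complexity bound for stationarity alone can be met faster by a method that heads for the worst points. A requirement such as (2) has to be part of the problem if descent methods are to be optimal.

Several ingredients are known. Moving both players in the same direction is a folklore idea for unconstrained games, where it is set aside because $F$ may be unbounded [10, Section 1]. Subgradient ascent on convex or weakly convex functions underlies [11, 12]. Our lower bounds use zero-chains [13], inserted dual chains [14, 15], and alternating primal–dual links [7, 16]. A smooth relay gate also appears in [17]. The new difficulty is that a sphere always has stationary points besides its minimizers. The hard instances must hide all of them, or lift the unhidden ones above the level (2).

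Section 2 collects preliminaries, and Section 3 compares the stationarity notions. Sections 4 and 5 present the algorithms. Section 6 proves the lower bounds and derives Table 1.

## 2 Preliminaries

### 2.1 Riemannian submanifold

Let $T_x\mathcal M$ and $N_x\mathcal M$ be the tangent and normal spaces, and let $R$ be a retraction. By compactness, $x\mapsto\operatorname{Proj}_{T_x\mathcal M}$ is Lipschitz, and there are constants $M_1,M_2,M_3$ such that
$$\|R_x(v)-x\|\le M_1\|v\|,\qquad\|R_x(v)-x-v\|\le M_2\|v\|^2,\tag{3}$$
$$|\langle\nu,x'-x\rangle|\le M_3\|\nu\|\,\|x'-x\|^2\tag{4}$$
for all $x,x'\in\mathcal M$, $v\in T_x\mathcal M$ and $\nu\in N_x\mathcal M$. See [18, Appendix B] and [19, Theorem 4.8].

### 2.2 Generalized subdifferential

We write $\partial$ for the Clarke subdifferential. Let $Y(x)$ be the set of maximizers in the definition of $\Phi(x)$. Danskin's theorem [20, Section 2.8] gives
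$$\partial\Phi(x)=\operatorname{conv}\{\nabla_xf(x,y):y\in Y(x)\}.\tag{5}$$
Fix $G$ such that $\|\nabla_xf(x,y)\|+\|\xi\|\le G$ for all $(x,y)\in\mathcal B\times S$ and $\xi\in\partial h(x)$. Then $\Phi$, $P$ and $F(\cdot,y)$ are $G$-Lipschitz on $\mathcal B$.

## 3 Optimality Conditions

For $(x,y)\in\mathcal M\times S$, define
$$\begin{aligned}
\operatorname{res}_x(x,y)&:=\operatorname{dist}(0,\nabla_xf(x,y)+\partial h(x)+N_x\mathcal M),\\
\operatorname{res}_y(x,y)&:=\operatorname{dist}(0,\nabla_yf(x,y)-\partial g(y)-N_yS),\\
\operatorname{gap}(x,y)&:=P(x)-F(x,y).
\end{aligned}$$
Following [1], let $\mathcal G^\beta(x,y):=\max\{\|\beta u\|,\operatorname{res}_y(x,y)\}$, where
$$u=\operatorname*{argmin}_{v\in T_x\mathcal M}\ \langle\nabla_xf(x,y),v\rangle+h(x+v)+\tfrac\beta2\|v\|^2.\tag{6}$$
For a constant $L_x\ge L$, let
$$\partial_\varepsilon\Phi(x):=\Big\{z:\ \Phi(x')\ge\Phi(x)+\langle z,x'-x\rangle-\varepsilon-\tfrac{L_x}2\|x'-x\|^2\ \text{ for all }x'\in\mathbb E_1\Big\}.$$
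In [1], $L_x$ may be any Lipschitz constant of $\nabla_xf(\cdot,y)$.

**Definition 1.** Let $(x,y)\in\mathcal M\times S$.

(i) $(x,y)$ is *$\varepsilon$-game-stationary* if $\mathcal G^\beta(x,y)\le\varepsilon$ for some $\beta>0$.

(ii) $x$ is *$\varepsilon$-optimization-stationary* if there is $u$ with $\|u\|<\varepsilon$ and
$$\operatorname{dist}(0,\partial_\varepsilon\Phi(x+u)+\partial h(x+u)+N_x\mathcal M)<\varepsilon.$$

(iii) $x$ is *$\varepsilon$-near-stationary* if there is $\bar x\in\mathcal M$ with $\|\bar x-x\|\le\varepsilon$ and
$$\operatorname{dist}(0,\partial\Phi(\bar x)+\partial h(\bar x)+N_{\bar x}\mathcal M)\le\varepsilon.$$

(iv) $(x,y)$ is an *$(\eta,\delta)$-pair* if $\operatorname{res}_x(x,y)\le\eta$ and $\operatorname{gap}(x,y)\le\delta$.

Notions (i) and (ii) are those of [1]. Notion (iii) is the property certified by a small gradient of the Moreau envelope, as in [5, 7]. Notion (iv) lets us treat the other three together.

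**Proposition 1.**

(i) For every $\beta>0$, $\mathcal G^\beta\le\max\{\operatorname{res}_x,\operatorname{res}_y\}$, with equality if $h=0$. Also $\operatorname{gap}\le2\sigma_y\operatorname{res}_y$.

(ii) Let $(x,y)$ be an $(\eta,\delta)$-pair. Then $x$ is $\varepsilon$-optimization-stationary if $\max\{\eta,\delta\}<\varepsilon$. The same holds if $L_x>L$ and $\delta+\frac{\eta^2}{2(L_x-L)}\le\varepsilon$.

(iii) For $\varepsilon\le\frac12$, an $\varepsilon$-optimization-stationary point is $C\sqrt\varepsilon$-near-stationary, where $C$ depends only on $G,L_x,M_3$.

(iv) An $\varepsilon$-near-stationary point is within distance $\varepsilon$ of the first component of an $(\varepsilon,0)$-pair.

*Proof.* (i) Let $\xi\in\partial h(x)$ and $d=\operatorname{Proj}_{T_x\mathcal M}(\nabla_xf(x,y)+\xi)$. Optimality in (6) gives $\xi'\in\partial h(x+u)$ with $\operatorname{Proj}_{T_x\mathcal M}(\nabla_xf(x,y)+\xi')=-\beta u$. By monotonicity of $\partial h$,
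$$0\le\langle\xi'-\xi,u\rangle=\langle-\beta u-d,u\rangle.$$
Hence $\|\beta u\|\le\|d\|$, and we minimize over $\xi$. If $h=0$, then $\beta u=-d$. The bound on the gap is the supergradient inequality for $F(x,\cdot)$ on $S$.

(ii) For every $x'$,
$$\Phi(x')\ge f(x',y)-g(y)\ge\Phi(x)-\delta+\langle\nabla_xf(x,y),x'-x\rangle-\tfrac L2\|x'-x\|^2.$$
This proves the first claim with $u=0$. For the second, let $d$ be the shortest vector in $\nabla_xf(x,y)+\partial h(x)+N_x\mathcal M$. Young's inequality gives
$$\langle d,x'-x\rangle\ge-\tfrac{\eta^2}{2(L_x-L)}-\tfrac{L_x-L}2\|x'-x\|^2.$$
Thus $\nabla_xf(x,y)-d\in\partial_\varepsilon\Phi(x)$, and again $u=0$ works.

(iii) Take $z\in\partial_\varepsilon\Phi(x+u)$, $\xi\in\partial h(x+u)$ and $\nu\in N_x\mathcal M$ with $\|z+\xi+\nu\|<\varepsilon$. If $z\neq0$, testing the definition of $z$ at $x+u+z/(2\|z\|)\in\mathcal B$ gives $\|z\|\le G+1+L_x/4$. So $z,\xi,\nu$ are bounded by constants. For $x'\in\mathcal M$,
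$$\begin{aligned}P(x')&\ge P(x+u)+\langle z+\xi,x'-x-u\rangle-\varepsilon-\tfrac{L_x}2\|x'-x-u\|^2\\&\ge P(x)-C'\varepsilon-C'\|x'-x\|^2\end{aligned}$$
for some $C'\ge1$. The last step uses $\|u\|<\varepsilon$, the Lipschitz continuity of $P$, and (4).

Let $\bar x$ minimize $P+2C'\|\cdot-x\|^2$ over $\mathcal M$. Comparison with $x$ gives $\|\bar x-x\|^2\le\varepsilon$. The optimality condition at $\bar x$ then gives the claim with $C=4C'$.

(iv) For $t>0$ and any $v$, the function
$$y\mapsto[f(\bar x+tv,y)-g(y)-\Phi(\bar x)]/t$$
is concave. On the convex set $Y(\bar x)$ it converges to $\langle\nabla_xf(\bar x,y),v\rangle$ as $t\downarrow0$. Using both $v$ and $-v$, we see that $\nabla_xf(\bar x,\cdot)$ is affine on $Y(\bar x)$. The convex hull in (5) is therefore redundant, which proves the claim. ∎

## 4 The Proposed Ascent–Ascent Algorithms

Put
$$\tau:=\frac1{2GM_2+LM_1^2},\qquad\Delta:=\max_{\mathcal M}P-F(x_0,y_0).$$
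The number $\Delta$ is at most the range of $F$, which also enters the bounds in [1]. With any $\xi\in\partial h(x)$, define
$$\begin{aligned}d(x,y)&:=\operatorname{Proj}_{T_x\mathcal M}(\nabla_xf(x,y)+\xi),\\
y^+(x,y)&:=\operatorname*{argmax}_{y'\in S}\ \langle\nabla_yf(x,y),y'\rangle-g(y')-\tfrac L2\|y'-y\|^2.\end{aligned}$$
Convexity of $h$ helps an ascent step. As a result, we need neither the subproblem (6) nor any regularization.

**Lemma 1.** Let $(x,y)\in\mathcal M\times S$, $d=d(x,y)$ and $y^+=y^+(x,y)$. Even without Assumption 1(iii),
$$F(R_x(\tau d),y)\ge F(x,y)+\tfrac\tau2\|d\|^2,\tag{7}$$
$$F(x,y^+)\ge F(x,y)+\tfrac L2\|y^+-y\|^2,\qquad\operatorname{res}_y(x,y^+)\le2L\|y^+-y\|.\tag{8}$$

*Proof.* Let $x^+=R_x(\tau d)$. Smoothness of $f$, convexity of $h$, and (3) give
$$\begin{aligned}F(x^+,y)-F(x,y)&\ge\langle\nabla_xf(x,y)+\xi,x^+-x\rangle-\tfrac L2\|x^+-x\|^2\\&\ge\big(\tau-GM_2\tau^2-\tfrac L2M_1^2\tau^2\big)\|d\|^2,\end{aligned}$$
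which is (7).

Strong concavity of the problem defining $y^+$ gives
$$\langle\nabla_yf(x,y),y^+-y\rangle-g(y^+)+g(y)\ge L\|y^+-y\|^2.$$
Together with smoothness of $f$, this proves the first part of (8). The second part follows from the optimality condition $L(y^+-y)\in\nabla_yf(x,y)-\partial g(y^+)-N_{y^+}S$. ∎

**Algorithm 1** (ascent–ascent with proximal gradient steps). Given $(x_0,y_0)$ and $\varepsilon$, for $k=0,1,\dots$:

1. Set $y_{k+1}=y^+(x_k,y_k)$ and $d_k=d(x_k,y_{k+1})$.
2. If $\max\{\|d_k\|,\,2L\|y_{k+1}-y_k\|\}\le\varepsilon$, return $(x_k,y_{k+1})$.
3. Set $x_{k+1}=R_{x_k}(\tau d_k)$.

**Theorem 1.** Even without Assumption 1(iii), Algorithm 1 stops within
$$1+\max\{2/\tau,\,8L\}\,\Delta\,\varepsilon^{-2}$$
iterations. Its output satisfies $\operatorname{res}_x\le\varepsilon$ and $\operatorname{res}_y\le\varepsilon$, and hence $\mathcal G^\beta\le\varepsilon$ for every $\beta>0$.

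*Proof.* By Lemma 1, each iteration that does not stop increases $F$ by at least $\varepsilon^2\min\{\tau/2,1/(8L)\}$. The total increase is at most $\Delta$. The claims about the output follow from (8) and the first inequality of Proposition 1(i), whose proof does not use concavity. ∎

**Remark 1.** Suppose, as in [1], that $h$ is $L_h$-Lipschitz and is accessed through its proximal mapping. Run Algorithm 1 with $h$ replaced by its Moreau envelope $h_t$. The stepsize can be chosen independently of $t$. Since $\nabla h_t(x)$ is a $tL_h^2$-subgradient of $h$ at $x$, the proof of Proposition 1(i) gives $\|\beta u\|\le\varepsilon+L_h\sqrt{\beta t}$. For any prescribed $\beta$, a small $t$ therefore yields the same rate.

Stationarity of the value function requires a small dual gap. The next algorithm keeps a new dual point only if it increases $F$ appreciably.

**Algorithm 2** (ascent–ascent with approximate best responses). Given $\eta,\delta>0$, start from $(x,y)=(x_0,y_0)$ and repeat:

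1. While $\|d(x,y)\|>\eta$, replace $x$ by $R_x(\tau d(x,y))$.
2. Find $y'\in S$ with $\operatorname{gap}(x,y')\le\delta/2$.
3. If $F(x,y')\le F(x,y)+\delta/2$, return $(x,y)$. Otherwise replace $y$ by $y'$.

For Step 2 we use the accelerated proximal gradient method with feasible iterates [21]. After $j$ steps its objective error is $\mathcal O(L\sigma_y^2/j^2)$. In the linear case a single proximal step suffices, namely maximizing $F(x,y')-\delta\|y'\|^2/(2\sigma_y^2)$ over $S$.

**Theorem 2.** Algorithm 2 returns an $(\eta,\delta)$-pair after
$$\mathcal O\Big(\frac{\Delta}{\tau\eta^2}+\Big(1+\frac\Delta\delta\Big)\Big(1+\sigma_y\sqrt{L/\delta}\Big)\Big)$$
evaluations. In the linear case the last factor can be dropped.

*Proof.* The value $F(x,y)$ never decreases. By (7), there are at most $2\Delta/(\tau\eta^2)$ updates of $x$ in the whole run. There are at most $2\Delta/\delta$ updates of $y$. At termination, $\operatorname{res}_x\le\eta$ and $\operatorname{gap}(x,y)\le\operatorname{gap}(x,y')+\delta/2\le\delta$. ∎

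The costs of the two tolerances thus add, giving $\eta^{-2}+\delta^{-3/2}$. By Proposition 1(ii), optimization stationarity costs $\mathcal O(\varepsilon^{-2})$ for every $L_x\ge L$. If $L_x>L$, it costs $\mathcal O(\varepsilon^{-3/2})$, and $\mathcal O(\varepsilon^{-1})$ in the linear case.

## 5 The Proposed Descent Algorithm

Under the level condition, the costs of the two tolerances multiply. The upper bound adapts the Euclidean proximal point scheme of [6, 22] to tangent spaces. We include it to show that the lower bound in Section 6 is sharp.

In this section only, we assume that $\nabla f$ is $L$-Lipschitz on $\mathbb E_1\times\mathbb E_2$ and that $f(x,\cdot)$ is concave on $\mathbb E_2$. As in [1], we also assume that subproblems of the form (6) can be solved.

Let $\beta:=2L+4G(1+M_2)$ and $0<\gamma\le L$. For $x\in\mathcal M$, let $(v^*,y^*)$ be the saddle point of
$$\min_{v\in T_x\mathcal M}\max_{y\in S}\ F(x+v,y)+\tfrac\beta2\|v\|^2-\tfrac\gamma2\|y\|^2.\tag{9}$$

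We use the following result of Kovalev and Gasnikov [23]. Consider an $L'$-smooth, $\mu_1$-strongly convex and $\mu_2$-strongly concave saddle function, together with proper closed convex regularizers. Its saddle point can be approximated within distance $\iota$ using $\mathcal O(L'(\mu_1\mu_2)^{-1/2}\log(1/\iota))$ gradient and proximal evaluations. Polynomial factors in the data are suppressed inside the logarithm. For (9), the cost is $\mathcal O(\gamma^{-1/2}\log(1/(\gamma\iota)))$.

**Algorithm 3** (proximal descent). Given $\gamma$ and $s\in(0,\frac14]$, start from $x=x_0$ and repeat:

1. Find $(v,y)\in T_x\mathcal M\times S$ within distance $s^2$ of $(v^*,y^*)$.
2. If $\|v\|\le s$, return $(x,v,y)$. Otherwise replace $x$ by $R_x(v)$.

**Theorem 3.** Let $0<\varepsilon\le\frac12$ and $0<\eta^2\le\delta\le\frac12$. With suitable $s$ and $\gamma$, Algorithm 3 yields the following.

(i) A point with $\mathcal G^\beta\le\varepsilon$ and $P\le P(x_0)+\varepsilon$, after $\mathcal O(\varepsilon^{-5/2}\log(1/\varepsilon))$ evaluations.

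(ii) If $h=0$, an $(\eta,\delta)$-pair with $P\le P(x_0)+\delta$, after $\mathcal O(\eta^{-2}\delta^{-1/2}\log(1/\eta))$ evaluations.

The constants depend only on $L$, $G$, $\sigma_y$, the diameter of $\mathcal M$, the constants of Section 2.1, and the Lipschitz constant of $F$ on $\mathcal B\times S$.

*Proof.* Let $P_\gamma(x):=\max_{y\in S}\{F(x,y)-\frac\gamma2\|y\|^2\}$. This function is $G$-Lipschitz on $\mathcal B$, and $0\le P-P_\gamma\le\gamma\sigma_y^2/2$.

The point $v^*$ minimizes the convex function $P_\gamma(x+v)+\frac\beta2\|v\|^2$ on $T_x\mathcal M$. This function is larger on $\|v\|=\frac12$ than at $0$, so $\|v^*\|<\frac12$. By (3),
$$P_\gamma(R_x(v))\le P_\gamma(x)-\tfrac\beta2\|v^*\|^2+Gs^2+GM_2\|v\|^2.\tag{10}$$
If $\|v\|>s$, then $\|v^*\|\ge\frac34\|v\|$, and the right side of (10) is at most $P_\gamma(x)-Ls^2/2$. So the algorithm stops after $\mathcal O(s^{-2})$ iterations, with $P_\gamma(x)\le P(x_0)$ and $\|v^*\|\le2s$.

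(i) Output $(x,y^+)$ with $y^+=y^+(x,y)$. Optimality of $y^*$ gives $\operatorname{res}_y(x,y^*)\le2Ls+\gamma\sigma_y$. The monotonicity argument of Proposition 1(i) gives
$$L\|y^+(x,y^*)-y^*\|\le\operatorname{res}_y(x,y^*).$$
Since $y^+(x,\cdot)$ is $2$-Lipschitz, $\|y^+-y\|=\mathcal O(s+\gamma)$. By (8), $\operatorname{res}_y(x,y^+)=\mathcal O(s+\gamma)$.

Next, $v^*$ solves (6) with the linear term $\nabla_xf(x+v^*,y^*)$. The solution of (6) is $\beta^{-1}$-Lipschitz in that term. Hence, at $(x,y^+)$,
$$\|\beta u\|\le\beta\|v^*\|+L(\|v^*\|+\|y^+-y^*\|)=\mathcal O(s+\gamma).$$
Take $s=\gamma=c\varepsilon$ with a small constant $c$.

(ii) Output $(R_x(v),y)$, which is within $\mathcal O(s^2)$ of $(x+v^*,y^*)$. At the latter point the gap is at most $\gamma\sigma_y^2/2$, and $\operatorname{Proj}_{T_x\mathcal M}\nabla_xf=-\beta v^*$. Lipschitz continuity of the gap, the gradient, and the tangent projection gives $\operatorname{gap}=\mathcal O(\gamma+s^2)$ and $\operatorname{res}_x=\mathcal O(s)$ at the output. By (10), its value is at most $P(x_0)+\mathcal O(\gamma+s^2)$. Take $s=c\eta$ and $\gamma=c\delta$. ∎

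## 6 Lower Complexity Bounds

Let $\mathcal C$ consist of the following instances of (1), in all dimensions $D$:

- $\mathcal M$ and $S$ are the unit sphere and the closed unit ball of $\mathbb R^D$, and $g=h=0$;
- $\nabla f$ is $1$-Lipschitz on $\mathbb R^D\times\mathbb R^D$, and $\|\nabla f(0,0)\|\le1$;
- $f(x,\cdot)$ is concave on $\mathbb R^D$ for each $x$.

Let $\mathcal C_{\rm lin}$ be the subclass of linear instances. On $\mathcal C$, with normalization as the retraction, all problem constants in Sections 2–5 are bounded independently of $D$.

An algorithm is given $x_0$ and may call for $(f,\nabla f)$ at any point. It may perform arbitrary deterministic computations between calls. We say that its output $\hat x\in\mathcal M$ is *successful* if some $(\eta,\delta)$-pair $(x,y)$ satisfies $\|x-\hat x\|\le\eta$.

### 6.1 Zero-chains and a relay

Let $\varphi(w,q)$ be a function of primal variables $w$ and dual variables $q$, and order its $N$ scalar coordinates. It is a *zero-chain* if, for each $j\ge2$, its $j$th partial derivative vanishes whenever coordinates $j-1,j,\dots,N$ vanish.

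Let $\ell\ge1$ be a Lipschitz constant of $\nabla\varphi$. For $r>0$ and matrices $U,V$ with orthonormal columns, set
$$f(x,y):=\frac{r^2}\ell\,\varphi(w,q),\qquad w=U^\top x/r,\quad q=V^\top y/r.\tag{11}$$
Then $\nabla f$ is $1$-Lipschitz, and
$$\|\nabla_xf\|=\frac r\ell\|\nabla_w\varphi\|,\qquad\operatorname{res}_x^2=\|\nabla_xf\|^2-\langle\nabla_xf,x\rangle^2,\qquad\operatorname{gap}=\frac{r^2}\ell\,\Gamma,\tag{12}$$
where
$$\Gamma(w,q):=\max_{\|q'\|\le1/r}\varphi(w,q')-\varphi(w,q).$$
The next lemma is the resisting oracle argument of [13].

**Lemma 2.** Let $\varphi$ be a zero-chain whose last coordinate is primal, and let $D\ge2N+1$. For every algorithm making fewer than $N$ calls, there are $U,V$ such that $U^\top x_0=0$ and the last coordinate of $U^\top\hat x$ is zero.

*Proof.* Assume that there are exactly $N-1$ calls, and regard the output as the $N$th point. When the $t$th point is announced, choose the column belonging to the $t$th coordinate. Take it orthogonal to $x_0$, to the earlier columns of the same matrix, and to the corresponding (primal or dual) components of the first $t$ points. These are at most $2N$ linear conditions.

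With these choices, coordinates $t,\dots,N$ vanish at the $t$th point. By the zero-chain property, the answer to that call depends only on the columns already chosen. All answers are therefore consistent with the final $U,V$. ∎

Fix smooth functions $\psi,\lambda,\omega$ on $\mathbb R$ with the following properties:

- $0\le\psi\le1$, with $\psi(s)=0$ for $|s|\le1$ and $\psi(s)=1$ for $|s|\ge2$;
- $\lambda$ and $\omega$ are odd, with derivatives in $[0,1]$ that vanish for $|s|\ge3$;
- $\lambda(s)=s$ for $|s|\le2$;
- $\omega'(0)=0$, and $\omega'(s)=1$ for $1\le|s|\le2$.

Let $H(s,p)$ be a smooth function of a scalar $s$ and a vector $p$, with $|H|,\|\nabla H\|,\|\nabla^2H\|\le K_0$. We connect $T$ copies of $H$ so that only one is active at any approximately stationary point. This is what keeps the dual variable bounded.

For $z\in\mathbb R^T$ and blocks $p=(p^1,\dots,p^T)$, put $z_0:=2$, $z_{T+1}:=0$, and
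$$\chi_i(z):=\psi(z_{i-1})(1-\psi(z_i)),$$
$$E(z,p):=\sum_{i=1}^T\Big[K_2\,\omega(z_i)+K_1\,\psi(z_{i+1})\lambda(z_i)+\chi_i(z)H(z_i,p^i)\Big].$$
Here $K_1:=K_0+1$ and $K_2:=K_1+(3K_1+2K_0)\|\psi'\|_\infty$.

Each variable occurs in at most three summands. Hence $|E|/T$ and $\|\nabla^2E\|$ are bounded in terms of $K_0$ alone. Differentiation gives
$$\partial_{z_i}E=K_2\omega'(z_i)+K_1\psi(z_{i+1})\lambda'(z_i)+\chi_i\,\partial_sH(z_i,p^i)+\psi'(z_i)\,c_i\tag{13}$$
with $|c_i|\le3K_1+2K_0$. In particular, $\|\nabla E(0)\|\le K_0$, and
$$\partial_{z_i}E=0\ \text{ if }|z_i|\ge3,\qquad\partial_{z_i}E=\chi_i\,\partial_sH(0,p^i)\ \text{ if }z_i=z_{i+1}=0.\tag{14}$$

**Lemma 3.** Suppose that $|z_T|\le1$, and that $|\partial_{z_j}E|<1$ for every $j$ with $|z_j|\le2$. Then there is an index $i$ such that $|z_i|<1$, $\chi_i=1$, $\chi_j=0$ for $j\ne i$, and
$$\partial_{z_i}E\ge\partial_sH(z_i,p^i).$$

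*Proof.* If $1\le|z_j|\le2$, then (13) gives
$$\partial_{z_j}E\ge K_2-K_0-(3K_1+2K_0)\|\psi'\|_\infty=1.$$
If $|z_j|<1$ and $|z_{j+1}|>2$, it gives $\partial_{z_j}E\ge K_1-K_0=1$. Both cases are excluded. So there is $i\le T$ with $|z_j|>2$ for $1\le j<i$ and $|z_j|<1$ for $j\ge i$. The claims now follow from the definition of $\chi_j$ and (13). ∎

### 6.2 Three hard functions

**The first function** has no blocks and no dual variables. Take $H(s)=\lambda(s)$ and $\varphi_1:=E$. By (14), it is a zero-chain in the order $z_1,\dots,z_T$. By Lemma 3,
$$|z_T|\le1\quad\Longrightarrow\quad\|\nabla\varphi_1(z)\|\ge1.\tag{15}$$

**The second function** has dual blocks $q^i\in\mathbb R^n$, where $n:=\lfloor1/r\rfloor\ge2$. Define a tridiagonal matrix $J$ by
$$\|q\|_J^2=\langle q,Jq\rangle:=\sum_{j<n}(q_j-q_{j+1})^2+q_n^2/n.$$
Then $\|J\|\le5$. Direct substitution shows that $(J^{-1}e_1)_j=2n-j$ and $(J^{-1}e_n)_j=n$. It follows that
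$$q_1^2\le2n\|q\|_J^2,\qquad q_n^2\le n\|q\|_J^2.\tag{16}$$
With $\kappa:=1/(14\|\lambda''\|_\infty)\le1/14$, take
$$H(s,q):=\kappa\big[2\lambda(q_1/\sqrt n)+\lambda(s)\lambda(q_n/\sqrt n)\big],\qquad\varphi_2(z,q):=E(z,q)-\tfrac12\sum_i\|q^i\|_J^2.$$

**Proposition 2.** The function $\varphi_2$ is concave in $q$, and its gradient has an absolute Lipschitz constant. It is a zero-chain of length $T(n+1)$ ending in $z_T$. If $|z_T|\le1$ and $\Gamma\le\kappa^2/16$, then $\|\nabla_z\varphi_2\|\ge\kappa^2/2$.

*Proof.* The bound $K_0$ for $H$ is absolute, which gives the Lipschitz constant. By (16),
$$\nabla^2_{qq}H\preceq7\kappa\|\lambda''\|_\infty J=J/2.$$
Thus $\varphi_2+\frac14\sum_i\|q^i\|_J^2$ is concave in $q$.

Order the coordinates as $q^1_1,\dots,q^1_n,z_1,q^2_1,\dots,z_T$. The zero-chain property follows from (14), tridiagonality of $J$, and three facts:

- $\chi_i=0$ if $z_{i-1}=0$;
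- $\partial_{q_n}H=0$ if $s=0$;
- $\partial_sH=0$ if $q_n=0$.

For the last claim we may assume $\|\nabla_z\varphi_2\|<1$. Let $i$ be given by Lemma 3. Define $\bar q^j=0$ for $j\ne i$, and
$$\bar q^i:=\kappa n^{-1/2}J^{-1}(2e_1+z_ie_n).$$
Every entry of $\bar q^i/\sqrt n$ lies in $[\kappa,5\kappa]$, where $\lambda$ is the identity. So $\nabla_q\varphi_2(z,\bar q)=0$. Moreover, $\|\bar q\|\le5\kappa n\le1/r$. Strong concavity and (16) now give
$$\frac{\kappa^2}{16}\ge\Gamma\ge\frac14\|q^i-\bar q^i\|_J^2\ge\frac{(q_n^i-\bar q_n^i)^2}{4n}.$$
Hence $q_n^i/\sqrt n\ge\kappa/2$, and $\partial_{z_i}\varphi_2\ge\kappa\lambda(q^i_n/\sqrt n)\ge\kappa^2/2$. ∎

**The third function** is affine in the dual variable. Its blocks are primal, and each consists of $m\ge1$ links. A *link* is a vector $v=(v_0,\dots,v_n)$ with *head* $a=v_0$ and *tail* $b=v_n$. Define
$$\hat v:=(v_0/\sqrt n,\,v_1,\dots,v_{n-1},\,v_n/\sqrt n),\qquad(Bv)_j:=\hat v_j-\hat v_{j-1}\quad(1\le j\le n).$$
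Then $\|B\|\le2$. The vector $\bar e:=(1,n^{-1/2},\dots,n^{-1/2},1)$ satisfies $B\bar e=0$ and $\|\bar e\|\le2$. Since $|\hat v_j-\hat v_n|\le\sqrt n\|Bv\|$ for every $j$, we have $\|v-b\bar e\|\le2n\|Bv\|$.

Let $B$ act on each link separately, and let $\mathbf b$ be the vector of all tails in all blocks. Then
$$\|p\|\le2\|\mathbf b\|+2n\|Bp\|.\tag{17}$$

Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let
$$\pi(b,a):=-a+(3+\lambda(a))\zeta(b).$$
Its first and second derivatives are bounded, and
$$\partial_b\pi\le0,\qquad\partial_b\pi(0,a)=0,\qquad\partial_a\pi(0,0)=0,\qquad\partial_a\pi(b,a)=-1\ \text{ for }b\ge1.\tag{18}$$
Put $\mu:=m^{-1/2}$. For a block with heads $a_1,\dots,a_m$ and tails $b_1,\dots,b_m$, define
$$A(s,p^i):=2\mu^2\sum_{l=1}^{m+1}\pi(b_{l-1}/\mu,\ a_l/\mu),\qquad b_0:=\mu,\quad a_{m+1}:=-s.$$
The summands involve disjoint variables. So $|A(0)|,\|\nabla A\|,\|\nabla^2A\|\le C_1$ for an absolute constant $C_1$. Set
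$$C_2:=C_1+1,\qquad\rho:=5C_2+3,\qquad\rho_1:=C_1(\rho+1),\qquad H:=\rho_1\lambda(A/\rho_1).$$
Then $K_0$ is absolute and $\|\nabla H\|\le C_1$. Moreover, $H=A$ near every point with $|s|\le1$ and $\|p^i\|\le\rho$.

Finally, take $n:=\lfloor1/(4C_2r)\rfloor\ge2$ and $\mathcal K:=[-3,3]^T\times\{p:\|p\|\le\rho\}$. For $w=(z,p)$ and $W>0$, let
$$\varphi_3(w,q):=E(z,p)+\tfrac12\|\mathbf b\|^2+\langle q,Bp\rangle+\tfrac W2\operatorname{dist}^2(w,\mathcal K).$$

**Proposition 3.** The gradient of $\varphi_3$ has a Lipschitz constant that depends only on $W$. The function is a zero-chain of length at least $Tmn$ ending in $z_T$. If $|z_T|\le1$ and $\Gamma\le1$, then $\|\nabla_w\varphi_3\|>\mu/2$.

*Proof.* The first claim follows from the bounds above.

Order each link and its dual variables as $v_0,q_1,v_1,\dots,q_n,v_n$. List the links of block $i$ consecutively, followed by $z_i$. The bilinear term couples only neighbors in this order. For the tail term and the distance term, each partial derivative vanishes when its own coordinate does. For $E$, the zero-chain property follows from (14), the two middle identities in (18), and the fact that $\chi_i=0$ when $z_{i-1}=0$.

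Now suppose that $|z_T|\le1$, $\Gamma\le1$ and $\|\nabla_w\varphi_3\|\le\mu/2$. The distance term does not contribute to $\partial_{z_j}\varphi_3$ when $|z_j|\le2$. Lemma 3 therefore gives a single active block $i$. In particular, $\|\nabla_pE\|\le C_1$.

We first bound $p$. We have $\Gamma=\|Bp\|/r-\langle q,Bp\rangle$, and the $p$-gradient of the distance term is a nonnegative multiple of $p$. Hence
$$\|p\|\ge\langle\nabla_p\varphi_3,p\rangle\ge-C_1\|p\|+\|\mathbf b\|^2+\|Bp\|/r-1.$$
Using (17) and $1/r\ge4C_2n$, we obtain
$$(\|\mathbf b\|-C_2)^2+2C_2n\|Bp\|\le1+C_2^2.$$
So $\|\mathbf b\|\le2C_2+1$ and $2n\|Bp\|\le C_2+1$. By (17), $\|p\|\le\rho$. The distance term therefore has zero $p$-gradient, and $H=A$ near $(z_i,p^i)$.

Next, differentiate $\varphi_3$ along $\bar e$ in the $l$th link of block $i$. The dual variable drops out because $B\bar e=0$, leaving
$$\partial_{a_l}A+\partial_{b_l}A+b_l\ge-\|\bar e\|\mu/2\ge-\mu.$$
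If $b_{l-1}\ge\mu$, then (18) gives $\partial_{a_l}A=-2\mu$ and $\partial_{b_l}A\le0$, so $b_l\ge\mu$. Since $b_0=\mu$, induction gives $b_m\ge\mu$. But then $\partial_{z_i}\varphi_3\ge\partial_sA=2\mu$, a contradiction. ∎

### 6.3 The optimal rates

**Theorem 4.** There are an absolute constant $c>0$ and, for each $\theta\in[0,1)$, a constant $c_\theta>0$ with the following properties. Let $0<\eta^2\le\delta\le c$.

(i) An algorithm that is successful on all of $\mathcal C_{\rm lin}$ needs at least $c\,\eta^{-2}$ calls in the worst case.

(ii) An algorithm that is successful on all of $\mathcal C$ needs at least $c\,\delta^{-3/2}$ calls in the worst case.

(iii) Let also $\delta\le c_\theta$. Suppose that, on all of $\mathcal C_{\rm lin}$, an algorithm is successful and satisfies (2) with tolerance $c_\theta$. Then it needs at least $c_\theta\,\eta^{-2}\delta^{-1/2}$ calls in the worst case.

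*Proof.* We use (11) with some $r\ge\eta$. In each case $\ell$ is independent of $r,T,m,n$. For small $\delta$ we have $T\ge1$, $n\ge2$ and $\|\nabla f(0,0)\|\le rK_0\le1$, so $f$ lies in the required class.

Suppose that the algorithm makes fewer than $N$ calls, and choose $U,V$ by Lemma 2. Every $x\in\mathcal M$ within distance $\eta$ of $\hat x$ then has $|z_T|\le1$. It suffices to show that no such $x$ belongs to an $(\eta,\delta)$-pair.

For (i) and (ii), take $T=\lfloor1/(36r^2)\rfloor$. The only primal variable is $z$. By (14), only coordinates with $|z_j|<3$ contribute to $\langle\nabla_z\varphi,z\rangle$. Therefore
$$|\langle\nabla_xf,x\rangle|\le3r\sqrt T\,\|\nabla_xf\|\le\tfrac12\|\nabla_xf\|.$$
By (12), $\operatorname{res}_x\ge\frac r{2\ell}\|\nabla_z\varphi\|$ on the entire sphere.

For (i), use $\varphi_1$ with $r=3\ell\eta$. Then (15) gives $\operatorname{res}_x>\eta$, and $N=T\ge c\eta^{-2}$.

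For (ii), use $\varphi_2$ with $r=5\ell\sqrt\delta/\kappa^2$. If $\operatorname{gap}\le\delta$, then $\Gamma\le\kappa^2/16$. Proposition 2 then gives $\operatorname{res}_x>\sqrt\delta\ge\eta$. Here $N=T(n+1)\ge c\delta^{-3/2}$.

For (iii), let $\alpha:=(1-\theta)/8$ and use $\varphi_3$ with $T=\lfloor(\alpha/(24r))^2\rfloor$. On the sphere,
$$\ell P(x)=r^2E+\tfrac12\|r\mathbf b\|^2+\|B(rp)\|+\tfrac W2\operatorname{dist}^2(U^\top x,r\mathcal K).$$
Since $r^2T\le1$ and $\|rp\|\le1$, the sum of the first three terms is bounded in absolute value by an absolute constant $C_3$. Take $W:=4C_3/\alpha$, which fixes $\ell$. Then set
$$r:=\ell\sqrt{\delta/\alpha},\qquad m:=\lfloor\delta/\eta^2\rfloor.$$
For small $\delta$, the set $r\mathcal K$ contains $0$ and lies in the ball of radius $r(3\sqrt T+\rho)\le\alpha/4$. Consequently,
$$\Big|\frac{2\ell}WP(x)-\|U^\top x\|^2\Big|\le\alpha\qquad\text{for all }x\in\mathcal M.\tag{19}$$

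Recall that $U^\top x_0=0$. If $\hat x$ satisfies (2) with tolerance at most $\alpha W/(2\ell)$, then (19) gives $\|U^\top\hat x\|^2\le\theta+3\alpha$. For $\eta\le\alpha/2$, every $x\in\mathcal M$ within distance $\eta$ of $\hat x$ thus satisfies
$$\|U^\top x\|^2\le\theta+4\alpha=1-4\alpha.$$
The gradient $\nabla_xf$ lies in the range of $U$, so (12) gives $\operatorname{res}_x\ge2\sqrt\alpha\,\|\nabla_xf\|$. If $\operatorname{gap}\le\delta$, then $\Gamma\le\alpha/\ell\le1$, and Proposition 3 yields
$$\operatorname{res}_x>\sqrt\alpha\,\frac r\ell\,\mu=\sqrt{\delta/m}\ge\eta.$$
So $\hat x$ is not successful. Finally,
$$N\ge Tmn\ge c_\theta\,\delta^{-1}\cdot\frac{\delta}{\eta^{2}}\cdot\delta^{-1/2}=c_\theta\,\eta^{-2}\delta^{-1/2}.\qquad∎$$

**Theorem 5.** Fix $\theta\in[0,1)$, and take $L_x=2L=2$ and $t=\varepsilon$ in (2). As $\varepsilon\downarrow0$, the optimal worst-case numbers of calls for deterministic algorithms on $\mathcal C_{\rm lin}$ and $\mathcal C$ are those in Table 1. The first two columns are exact up to constant factors. The last is exact up to a factor $\log(1/\varepsilon)$.

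*Proof.* For game stationarity, the upper bounds are Theorems 1 and 3(i). By Proposition 1(i), an $\varepsilon$-game-stationary point of an instance in $\mathcal C$ is an $(\varepsilon,2\varepsilon)$-pair. Theorem 4(i) and (iii) give the lower bounds.

For optimization stationarity, apply Theorems 2 and 3(ii) with $\eta^2=\delta=\varepsilon/2$, and use Proposition 1(ii). Conversely, by Proposition 1(iii) and (iv), an $\varepsilon$-optimization-stationary output is successful for $\eta=C\sqrt\varepsilon$ and $\delta=\eta^2$. Theorem 4 then applies.

For near stationarity, the upper bounds follow from the preceding case at accuracy $(\varepsilon/C)^2$, by Proposition 1(iii). The lower bounds follow from Proposition 1(iv) and Theorem 4 with $\eta=\varepsilon$ and $\delta=\varepsilon^2$. ∎

**Remark 2.** The lower bounds carry over to Stiefel manifolds with any fixed number of columns. Apply the hard function to the first column of $X$. The map $X\mapsto Xe_1$ is $1$-Lipschitz and onto the sphere. The norm of the Stiefel gradient is at least $1/\sqrt2$ times that of the spherical gradient.

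Theorem 5 answers the question of Section 1. For game stationarity, and for all three criteria on linear problems, the level condition multiplies the optimal cost by a positive power of $1/\varepsilon$. For stationarity of the value function on general concave problems, it costs at most a logarithm. We leave open whether that logarithm can be removed, and whether the lower bounds hold for randomized algorithms.
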